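# The Exact Privacy–Variance Trade-off of User-Level Releases from Clustered Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that runs a randomized experiment may have to share privatized outcomes user by user, because the analyst wants both the overall effect and the effects on segments that the platform never sees. The Cluster-DP mechanism of Javanmard, Mirrokni and Pouget-Abadie does this with a variance gap of order $1/n$ for the average treatment effect. We give a mechanism, Joint-DP, that is also unbiased for every unit and whose gap is of order $1/n^2$. We then determine the exact large-sample trade-off between this gap and the error on undisclosed segments, for every $(\varepsilon,\delta)$, every finite outcome space and all fully supported within-cluster distributions. Joint-DP attains the trade-off without knowing those distributions, and no label-private mechanism improves on it, even with biased estimators. We evaluate the trade-off for binary outcomes and at high privacy. With $K$ outcomes, dividing the budget between an optimal label randomizer and optimal aggregate noise can be worse by a factor of order $\sqrt K$.

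## 1 Introduction

Privacy noise makes causal estimates less precise, and the loss depends on what is published. One noisy average costs a variance of order $1/n^2$. Independently randomized outcomes cost order $1/n$, but they support analyses that nobody specified in advance.

**Motivating application.** We adopt the scenario of Javanmard, Mirrokni and Pouget-Abadie (2025), henceforth JMP. An advertising platform holds sensitive responses and a public clustering of its users. An advertiser wants the effect of a campaign on the whole population and on proprietary segments. One private release must serve both purposes.

JMP's main theorem bounds the variance that Cluster-DP adds to the stratified difference in means. The bound has a term proportional to the within-cluster variances and a term that depends on the number $K$ of outcomes. Both are of order $1/n$. We improve this theorem in three ways.

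1. Joint-DP has a gap of order $1/n^2$ on every dataset, with no dependence on $K$ (Corollary 3.4).
2. We find the best asymptotic segment error compatible with any given gap of this order, among all private mechanisms and all estimators (Theorem 3.6). The answer is an optimization over the privacy constraint of a single unit. This is our main result.
3. The optimum is better than any division of the budget between an unbiased label randomizer and additive aggregate noise. The improvement can be strict for binary outcomes, and it is unbounded in general (Propositions 4.1 and 4.3).

**Organization of the paper.** Section 2 sets up the problem. Section 3 presents the mechanism and its guarantees, and Section 4 evaluates the trade-off in three examples. All proofs are in the Appendix.

### 1.1 Related works

**Causal inference under privacy constraints.** Kancharla and Kang (2021) and Ohnishi and Awan (2023) study experiments with locally randomized outcomes. JMP adapt the randomization to each cluster. They also analyze aggregate baselines with gaps of order $1/n^2$, which release no user-level data.

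**Label differential privacy.** Esfandiari et al. (2022) tune a label randomizer to a private histogram. Badanidiyuru et al. (2023) compute the unbiased randomizer of least variance for a privately estimated prior, and our pilot step follows theirs. Park, Yoon and Lee (2027) find the minimax unbiased randomizer on an interval for $\varepsilon\le0.712$, using a reduction to one user due to Asi, Feldman and Talwar (2022). These optimality results concern independent local reports. Ours covers arbitrary central mechanisms and two objectives at once.

**Aggregates and correlated noise.** Optimal noise for a single sum is due to Ghosh, Roughgarden and Sundararajan (2009) and Geng and Viswanath (2016). Pathegama et al. (2026) approach that optimum with correlated user-level noise. They do not control individual errors, and their construction uses noise of scale growing with $n$. Reconciling fine and coarse noisy answers is a standard device (Hay et al., 2010), and the rate in item 1 follows from it. Privacy losses that vary with the pair of inputs appear in Chatzikokolakis et al. (2013). Gu et al. (2020) beat sequential composition by accounting jointly for two local reports. To our knowledge, the joint optimum for aggregates and segments has not been determined before.

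**Proof techniques.** The lower bound uses the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), a two-copy moment computation in the style of Diaconis and Freedman (1984), and the van Trees inequality (Gill and Levit, 1995). We prove the versions that we need.

## 2 Causal Objective, Privacy Setting, and Baselines

**Causal objective.** There are $n$ units in $C$ clusters of sizes $n_c$. Potential outcomes lie in a set $\mathcal Y$ of $K\ge2$ reals, rescaled to have minimum $0$ and maximum $1$. The target is $\tau=n^{-1}\sum_i(y_i(1)-y_i(0))$. The assignment $\mathbf z$ puts a uniformly random set of $n_{a,c}\ge1$ units of cluster $c$ in arm $a\in\{0,1\}$, and $y_i=y_i(z_i)$ is observed.

A *cell* is a pair $j=(c,a)$, which we identify with its units. There are $J=2C$ cells, and $j(i)$ is the cell of unit $i$. Put
$$m_j=n_{a,c},\qquad \alpha_j=\frac{m_j}n,\qquad \beta_j=(2a-1)\frac{n_c}{m_j},\qquad S_j=\sum_{i\in j}y_i .$$
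The design is *balanced* if every $\beta_j=\pm2$. The stratified estimator $\hat\tau_{\rm No\text-DP}=\beta^{\mathsf T}S/n$ is unbiased for $\tau$. If a private estimator satisfies $\mathbb E_{DP}[\hat\tau\mid\mathbf z]=\hat\tau_{\rm No\text-DP}$, its *variance gap* is
$$\operatorname{Var}_{DP,\mathbf z}[\hat\tau]-\operatorname{Var}_{\mathbf z}[\hat\tau_{\rm No\text-DP}]=\mathbb E_{\mathbf z}\mathbb E_{DP}(\hat\tau-\hat\tau_{\rm No\text-DP})^2. \tag{1}$$
We therefore condition on $\mathbf z$ and measure squared distance to the non-private estimate.

**Privacy setting.** As in JMP, clusters and assignments are public.

**Definition 2.1.** A mechanism $M$ is $(\varepsilon,\delta)$-*label DP* if $\mathbb P(M(\mathbf y)\in E)\le e^\varepsilon\mathbb P(M(\mathbf y')\in E)+\delta$ for every event $E$ and all $\mathbf y,\mathbf y'\in\mathcal Y^n$ that differ in one entry.

**Two kinds of analysis.** The *declared statistic* is $BS$, where $B\in\mathbb R^{d\times J}$ is a public matrix of rank $d$ with columns $b_j$. The choice $B=\beta^{\mathsf T}$ declares $n\hat\tau_{\rm No\text-DP}$. The choice $B=\operatorname{diag}(\beta)$ declares all cell totals, and hence every cluster's effect estimate.

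A *segment* is a set $G$ of units that meets every cell and is unknown to the mechanism. Its non-private effect estimate is
$$\hat\tau^0_G=\sum_j\frac{\lambda_j}{|G\cap j|}\sum_{i\in G\cap j}y_i,\qquad \lambda_{(c,a)}=(2a-1)\frac{|G\cap c|}{|G|}.$$

To capture the effect of the clustering, we measure risk near given within-cell distributions $p=(p_j)$.

**Definition 2.2.** Fix $r\in(0,1)$. Let $\mathcal N_n$ be the set of $(\mathbf y,G)$ with the following property for every $j$ and $y$. The fractions of cell $j$ that have outcome $y$ and lie inside $G$, respectively outside $G$, are within $n^{-1/3}$ of $rp_j(y)$, respectively $(1-r)p_j(y)$. For a mechanism with output $\omega$ and estimators $\hat A(\omega)$ and $\hat\tau_G(\omega,G)$, put
$$T_n=\sup_{\mathcal N_n}\mathbb E_{DP}|\hat A-BS|^2,\qquad U_n=\frac{nr}{1-r}\sup_{\mathcal N_n}\mathbb E_{DP}(\hat\tau_G-\hat\tau^0_G)^2 .$$

Limits in $n$ keep $\mathcal Y$, $B$ and the proportions $\alpha_j$ fixed.

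**Two baselines.** Write $\psi(x)=e^x/(e^x-1)^2$ and take $\delta=0$.

The first baseline averages unbiased $\varepsilon$-private reports that are independent given a pilot. Debiased Cluster-DP has this form. Each report has variance at least $e^{-\varepsilon}\psi(\varepsilon)$ by (9) in the Appendix, so the gap is at least of order $1/n$ for every clustering.

The second baseline is *budget splitting*. It releases unbiased $\varepsilon_1$-private reports together with $BS$ plus $(\varepsilon-\varepsilon_1)$-private noise. We compare with its best possible version in Section 4.

## 3 The Joint-DP Mechanism

Budget splitting charges the worst privacy loss of the report plus the worst privacy loss of the aggregate. These two worst cases need not occur at the same change of outcome. Joint-DP constrains the combined loss separately for each ordered pair of outcomes.

Let $\Delta_\varepsilon(P\|P')=\sup_E\{P(E)-e^\varepsilon P'(E)\}$, and let $\nu+b$ denote the translate of a measure $\nu$ by $b$.

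**Definition 3.1.** A *pair* $(Q,\nu)$ consists of laws $Q_{j,y}$ on $\mathbb R$ with mean $y$ and finite variance $v_j(y)$, and a centered law $\nu$ on $\mathbb R^d$ with finite second moment. Its *leaks* are
$$\Delta_\varepsilon\big(Q_{j,y}\otimes(\nu+b_jy)\ \big\|\ Q_{j,y'}\otimes(\nu+b_jy')\big),\qquad j\le J,\quad y\ne y'. \tag{2}$$
A *plan* $\Pi$ is a finitely supported distribution over pairs. It is $(\varepsilon,\delta)$-*admissible* if each leak has $\Pi$-average at most $\delta$. Its costs are
$$T(\Pi)=\mathbb E_\Pi\int|w|^2\,\nu(dw),\qquad U(\Pi;p)=\mathbb E_\Pi\sum_j\alpha_j\beta_j^2\sum_yp_j(y)v_j(y).$$

**Algorithm 1 (Joint-DP).** The parameters are $\varepsilon_0\in(0,\varepsilon)$ and a rule $\tilde p\mapsto\Pi(\tilde p)$ whose values are $(\varepsilon-\varepsilon_0,\delta)$-admissible plans.

1. *Pilot.* Let $\tilde S_j=S_j+\mathrm{Laplace}(2/\varepsilon_0)$. Add independent $\mathrm{Laplace}(4/\varepsilon_0)$ noise to the count of each outcome $y$ in each cell $j$. Round to the nearest element of $\{1,\dots,m_j\}$ and divide by $m_j$ to obtain weights $\tilde p_j(y)$.
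2. *Selection.* Draw $(Q,\nu)\sim\Pi(\tilde p)$.
3. *Randomization.* Independently draw $X_i\sim Q_{j(i),y_i}$ and $W\sim\nu$. Put $\hat A=BS+W$.
4. *Calibration.* With $B^+=B^{\mathsf T}(BB^{\mathsf T})^{-1}$, put $\hat S=\tilde S+B^+(\hat A-B\tilde S)$. For $i\in j$, release
$$\tilde y_i=X_i-\frac1{m_j}\sum_{k\in j}X_k+\frac{\hat S_j}{m_j}.$$

The released cell totals are $\hat S$, and $B\hat S=\hat A$. The analyst applies the usual non-private formulas to $\tilde{\mathbf y}$.

### 3.1 Privacy guarantees

**Theorem 3.2.** Joint-DP is $(\varepsilon,\delta)$-label DP.

### 3.2 Estimation and variance guarantees

**Theorem 3.3.** Let $w\in\mathbb R^n$ have cell averages $\bar w\in\mathbb R^J$. On every dataset, $w^{\mathsf T}\tilde{\mathbf y}$ is unbiased for $w^{\mathsf T}\mathbf y$, with variance
$$\sum_i(w_i-\bar w_{j(i)})^2\,\mathbb E\,v_{j(i)}(y_i)+\frac8{\varepsilon_0^2}\,|(I-B^+B)\bar w|^2+\mathbb E(\bar w^{\mathsf T}B^+W)^2. \tag{3}$$

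**Corollary 3.4.** Let $B=\beta^{\mathsf T}$. The stratified estimator computed from $\tilde{\mathbf y}$ is unbiased for $\tau$ and has variance gap $\mathbb EW^2/n^2$. In particular, for any positive $\varepsilon_0+\varepsilon_1+\varepsilon_2=\varepsilon$, an explicit $\varepsilon$-label DP instance has $v_j(y)=\psi(\varepsilon_1)+y(1-y)$ and
$$\operatorname{Var}_{DP,\mathbf z}[\hat\tau]-\operatorname{Var}_{\mathbf z}[\hat\tau_{\rm No\text-DP}]=\frac2{n^2\varepsilon_2^2}\max_{a,c}\frac{n_c^2}{n_{a,c}^2}.$$

That instance splits its budget. Optimizing over all plans leads to the following quantity.

**Definition 3.5 (Frontier).** Let
$$V(t;p)=\inf\{U(\Pi;p):\ \Pi\text{ is }(\varepsilon,\delta)\text{-admissible},\ T(\Pi)\le t\},$$
with $\inf\emptyset=\infty$. Let $t_{\min}$ be the infimum of $T$ over $(\varepsilon,\delta)$-admissible plans.

**Theorem 3.6 (Exact trade-off).** Let $\varepsilon>0$, $\delta\in[0,1)$ and $r\in(0,1)$, and suppose that every $p_j(y)>0$.

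(a) For each $t>t_{\min}$, Joint-DP has parameters, not depending on $p$ or $r$, such that $\mathbb E|\hat A-BS|^2\le t$ on every dataset for all large $n$, and $U_n\to V(t;p)$.

(b) For any sequence of $(\varepsilon,\delta)$-label DP mechanisms, any estimators and any finite $t$,
$$\limsup T_n\le t\quad\Longrightarrow\quad\liminf U_n\ge V(t;p).$$

(c) With no condition on $T_n$, every such sequence has $\liminf U_n\ge\inf_tV(t;p)$.

For $B=\beta^{\mathsf T}$, part (a) gives a gap of at most $t/n^2$ and a segment error of $\frac{1-r}{rn}(V(t;p)+o(1))$. Part (b) says that this constant is the best possible. By part (c), a large constant $t$ brings the segment error arbitrarily close to that of the best mechanism designed for segments alone. Accepting a gap of order $1/n$ therefore gives no first-order advantage.

The idea behind (b) is to extract a plan from an arbitrary mechanism. After a few random outcomes are revealed, the posterior makes a typical outcome nearly independent of the totals and of any other typical outcome. The posterior of $BS$ then supplies $\nu$, and the posteriors of the individual outcomes supply $Q$. Privacy of the mechanism bounds the leaks (2).

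## 4 Worked Examples

In this section $\delta=0$. Call a plan *split* if, for each of its pairs and each cell $j$, there is an $\varepsilon_j$ such that $y\mapsto Q_{j,y}$ is $\varepsilon_j$-DP and $y\mapsto\nu+b_jy$ is $(\varepsilon-\varepsilon_j)$-DP. Let $V_{\rm split}$ be the frontier restricted to split plans. This class includes the randomizer of Badanidiyuru et al. composed with geometric or staircase noise, under any fixed, random or cell-dependent division of the budget.

**Example 1. (Binary outcomes)** Define
$$\Psi(x,x';q)=\frac{(1-q)e^{x'}+qe^x}{(e^x-1)(e^{x'}-1)},\qquad\text{so that }\Psi(x,x;q)=\psi(x).$$

**Proposition 4.1.** Let $\mathcal Y=\{0,1\}$ and $\mu_j=p_j(1)$. All variables below range over $(0,\varepsilon)$.

(a) If $B=\operatorname{diag}(\beta)$, then
$$V(t;p)=\inf\Big\{\sum_j\alpha_j\beta_j^2\Psi(x_j,x_j';\mu_j):\ \sum_j\beta_j^2\big[\psi(\varepsilon-x_j)+\psi(\varepsilon-x_j')\big]\le t\Big\}.$$

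(b) If $B=\beta^{\mathsf T}$, the design is balanced, and $\tau_p=\sum_j\alpha_j\beta_j\mu_j$, then
$$V(t;p)=\inf\Big\{4\Psi\big(x,x';\tfrac{1+\tau_p}2\big):\ 4\psi(\varepsilon-x)+4\psi(\varepsilon-x')\le t\Big\}.$$

In both cases $V_{\rm split}$ is obtained by imposing $x=x'$. For $t>t_{\min}$, we have $V<V_{\rm split}$ in (a) whenever some $\mu_j\ne\frac12$, and in (b) whenever $\tau_p\neq0$.

The optimal plans combine asymmetric randomized response with geometric noise whose privacy loss is skewed the other way. For one cell in (a), take $\varepsilon=4$ and a response rate $q=0.01$. The split $x=x'=2$ gives report variance $0.181$ and variance $0.362$ for the total. The choice $(x,x')=(2.3,1.4)$ gives $0.150$ and $0.360$.

As $\varepsilon\to\infty$ with the variance of the total held at $e^{-\varepsilon/2}$, the ratio of optimal to split report variance in one cell tends to
$$\tfrac12+\sqrt{q(1-q)}. \tag{4}$$
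The second term is the within-cell standard deviation, so homogeneous clusters gain the most.

**Example 2. (High privacy)**

**Proposition 4.2.** Let $B=\beta^{\mathsf T}$ and let the design be balanced. For every $\mathcal Y$, every $p$ and all positive $\varepsilon_1+\varepsilon_2=\varepsilon$,
$$V(8/\varepsilon_2^2;p)\le4\psi(\varepsilon_1)+1,\qquad V(8\psi(\varepsilon_2);p)\ge4e^{-\varepsilon}\psi(\varepsilon_1).$$

Since $\psi(x)=x^{-2}+O(1)$, the frontier for small $\varepsilon$ is $2/\sqrt V+\sqrt{8/t}=\varepsilon(1+O(\varepsilon))$. In this regime the quality of the clusters does not affect the leading privacy cost.

**Example 3. (An unbounded gain)** Suppose that almost all outcomes lie in a narrow window, and one large value is also possible.

**Proposition 4.3.** Let $B=\beta^{\mathsf T}$ and let the design be balanced. For an integer $L\to\infty$, take
$$\mathcal Y=\{kL^{-5}:0\le k<L^4\}\cup\{1\},\qquad\varepsilon=14\log L+1,\qquad t=20L^{-2},$$
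and let every $p_j$ be uniform. Then $t>t_{\min}$, $V(t;p)=O(L^{-12})$ and $V_{\rm split}(t;p)=\Omega(L^{-10})$. Hence $V_{\rm split}/V=\Omega(\sqrt K)$.

Here the aggregate noise hides moves within the window at little cost, so the reports can spend nearly the whole budget on those moves.

## 5 Conclusion

A user-level release can have a variance gap of order $1/n^2$, and Theorem 3.6 gives the exact price in segment accuracy. Privacy, unbiasedness and the variance formula hold at every sample size. Optimality is asymptotic, with the outcome space and the number of clusters fixed. The plans in Section 4 are explicit, but we do not give an efficient algorithm for the optimal plan on a general outcome space.

## A Appendix

### A.1 Notation and common facts

We write $\mu_j$ for the mean of $p_j$, and $D_\infty(P\|P')=\inf\{x:P\le e^xP'\}$. For probability laws, $D_\infty$ is additive over products and is positive unless $P=P'$. Thus a plan is $(\varepsilon,0)$-admissible exactly when each of its pairs satisfies
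$$D_\infty(Q_{j,y}\|Q_{j,y'})+D_\infty(\nu+b_jy\,\|\,\nu+b_jy')\le\varepsilon\quad\text{for all }j,y,y'. \tag{5}$$

For finite measures, $\Delta_\varepsilon(P\|P')=\int(dP-e^\varepsilon dP')_+$. It does not increase under measurable maps. On Euclidean space it is the supremum of $\int\varphi\,dP-e^\varepsilon\int\varphi\,dP'$ over continuous $\varphi$ with values in $[0,1]$, so it is weakly lower semicontinuous.

### A.2 Proofs of Theorems 3.2 and 3.3 and Corollary 3.4

*Privacy.* The totals and the counts have $\ell_1$-sensitivities $1$ and $2$, so the pilot is $\varepsilon_0$-DP.

Fix the pilot and change one outcome in cell $j$ from $y$ to $y'$. Given the selected pair, the other reports keep their law and are independent of $(X_i,\hat A)$. The two laws of $(X_i,\hat A)$ are those in (2), up to a common translation. Hence the divergence $\Delta_{\varepsilon-\varepsilon_0}$ between the two laws of $((Q,\nu),X,\hat A)$ is the average leak at level $\varepsilon-\varepsilon_0$, which is at most $\delta$.

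Privacy parameters add under adaptive composition (Dwork and Roth, 2014, Theorem B.1), and calibration is post-processing. ∎

*Variance.* Direct substitution gives
$$w^{\mathsf T}(\tilde{\mathbf y}-\mathbf y)=\sum_i(w_i-\bar w_{j(i)})(X_i-y_i)+\bar w^{\mathsf T}(I-B^+B)(\tilde S-S)+\bar w^{\mathsf T}B^+W.$$
The selection does not use $\tilde S$. Given the selected pair, the variables $X_i-y_i$, $\tilde S_j-S_j$ and $W$ are therefore independent and centered. This proves unbiasedness and (3). ∎

*The corollary.* For $w_i=\beta_{j(i)}/n$ the first two terms of (3) vanish and the third is $\mathbb EW^2/n^2$. Now apply (1).

For the explicit instance, let $\nu=\mathrm{Laplace}(\|\beta\|_\infty/\varepsilon_2)$. Let $Q_{j,y}$ be the law with mean $y$ on the two points $-1/(e^{\varepsilon_1}-1)$ and $e^{\varepsilon_1}/(e^{\varepsilon_1}-1)$, as in Duchi et al. (2018). Its two probabilities lie between $1/(e^{\varepsilon_1}+1)$ and $e^{\varepsilon_1}/(e^{\varepsilon_1}+1)$, so it is $\varepsilon_1$-DP. Its variance is $\psi(\varepsilon_1)+y(1-y)$. ∎

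### A.3 Proof of Theorem 3.6(a)

We first show that a little budget can be set aside at little cost.

**Lemma A.1.** Let $\Pi$ be $(\varepsilon,\delta)$-admissible and let $\eta>0$. For some $\varepsilon'<\varepsilon$ there is an $(\varepsilon',\delta)$-admissible plan whose two costs exceed those of $\Pi$ by at most $\eta$.

*Proof.* Let $\rho>0$ be small.

Suppose $\delta>0$. Two-point reports with wide Laplace noise give an $(\varepsilon/2,0)$-admissible pair. Mix it into $\Pi$ with weight $\rho$. At a level $\varepsilon'\in[\varepsilon/2,\varepsilon)$, each average leak is at most $(1-\rho)(\delta+e^\varepsilon-e^{\varepsilon'})$. This is at most $\delta$ when $\varepsilon'$ is close to $\varepsilon$.

Suppose $\delta=0$. In each pair and cell, put $\bar Q=K^{-1}\sum_yQ_y$ and $Q'_y=(1-\rho)Q_y+\rho\bar Q$. For $y\ne y'$, the number $x=D_\infty(Q_y\|Q_{y'})$ is positive and finite, and
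$$e^xQ'_{y'}-Q'_y\ge\rho(e^x-1)\bar Q\ge\rho(e^x-1)Q'_{y'}/K.$$
Thus the first term of (5) strictly decreases in each of the finitely many constraints. An affine map of the output, common to all $y$, restores the means.

In both cases the costs converge to those of $\Pi$ as $\rho\to0$. ∎

Take $\varepsilon_0=n^{-1/4}$. Let $\Pi(\tilde p)$ minimize $U(\cdot\,;\tilde p)$ to within $1/n$ among $(\varepsilon-\varepsilon_0,\delta)$-admissible plans with $T\le t$. Such plans exist for large $n$ by Lemma A.1. Then $\mathbb E|\hat A-BS|^2\le t$ on every dataset.

Fix $\eta>0$. Mix a nearly optimal plan for $V(t;p)$ with a little of a plan having $T<t$, and apply Lemma A.1. We obtain a plan $\Pi^*$ with $U(\Pi^*;p)\le V(t;p)+\eta$ that competes in the minimization for all large $n$.

Uniformly on $\mathcal N_n$, we have $\tilde p_j(y)/p_j(y)=1+O(n^{-1/3})$ outside an event of probability $O(e^{-n^{5/12}/4})$. In that case $U(\Pi(\tilde p);p)\le U(\Pi^*;p)+o(1)$. On the exceptional event, $1/n\le\tilde p_j(y)\le1$ gives $U(\Pi(\tilde p);p)=O(n)$. Therefore
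$$\mathbb E\,U(\Pi(\tilde p);p)\le V(t;p)+\eta+o(1).$$

The segment weights are $w_i=\lambda_j\mathbf 1\{i\in G\}/|G\cap j|$ for $i\in j$. Uniformly on $\mathcal N_n$, we have $\lambda_j=\alpha_j\beta_j+o(1)$ and
$$\sum_{i\in j:\,y_i=y}(w_i-\bar w_j)^2=(1+o(1))\,\frac{1-r}{rn}\,\alpha_j\beta_j^2p_j(y).$$
The last two terms of (3) are $O(n^{-3/2})$. Hence $\limsup U_n\le V(t;p)$. Part (b) supplies the matching lower limit. ∎

### A.4 Proof of Theorem 3.6(b) and (c)

A *relaxed pair* is defined like a pair, except that the $Q_{j,y}$ are arbitrary finite measures with finite second moments. Its leaks and its cost $T$ are defined as before. Put
$$\mathsf M=\sum_{j,y}\alpha_j\beta_j^2p_j(y)\int(x-\mu_j)^2dQ_{j,y},$$
$$\mathsf D=\sum_{j,y}\Big(|Q_{j,y}(\mathbb R)-1|+\Big|\int(x-\mu_j)\,dQ_{j,y}-(y-\mu_j)\Big|\Big).$$

Let $\mathcal H$ be the space of tuples $g=(g_j)$ of functions on $\mathcal Y$ with $\mathbb E_{p_j}g_j=0$, with inner product $\langle g,g'\rangle=\sum_j\alpha_j\mathbb E_{p_j}[g_jg_j']$. We abbreviate $g_{j(i)}(y_i)$ to $g(y_i)$. Define $f\in\mathcal H$ by $f_j(y)=\beta_j(y-\mu_j)$. An ordinary pair has $\mathsf D=0$ and $\mathsf M=U+\|f\|^2$.

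**Lemma A.2.** Suppose a sequence of random relaxed pairs has $\mathbb E\mathsf D\to0$, $\limsup\mathbb ET\le t$ and $\limsup\mathbb E\mathsf M\le m<\infty$. Suppose also that each expected leak has upper limit at most $\delta$. Then $V(t;p)\le m-\|f\|^2$.

*Proof.* Collect $\mathsf D$, $T$, $\mathsf M$ and the leaks in a nonnegative vector of fixed dimension. Its mean lies in the convex hull of its range. By Carathéodory's theorem, we may assume that each random pair takes a fixed finite number of values. Pass to a subsequence along which their probabilities converge. Discard the components of limiting probability zero, which only lowers all the averages.

In each remaining component, $\mathsf M$ and $T$ are bounded and $\mathsf D\to0$. The measures are therefore tight, with uniformly integrable first moments. Along a further subsequence they converge weakly to an ordinary pair. Since $\mathsf M$, $T$ and the leaks are lower semicontinuous, the limit is an admissible plan with $T\le t$ and $U+\|f\|^2\le m$. ∎

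We now prove (b). Pass to a subsequence along which $U_n\to U_\infty=\liminf U_n$, which we may assume finite. Include any randomness of the estimators in $\omega$. Project $\hat A$ onto the convex hull of the values of $BS$, and project $\hat\tau_G$ onto $[-1,1]$. Neither risk increases.

Fix $\kappa\in(0,1]$. In Steps 1–5, asymptotic notation refers to $n\to\infty$ at fixed $\kappa$.

**Step 1: a random instance.** Draw $g\in\mathcal H$ with independent coordinates in an orthonormal basis. Each coordinate has density proportional to $\cos^2(\sqrt\kappa\,x/2)$ between the two central zeros of that function. The joint density $\varpi$ is $C^1$ and compactly supported, and
$$\mathbb E(\partial_u\log\varpi)^2=\kappa\|u\|^2\quad\text{for }u\in\mathcal H.$$
Independently of $g$, draw independent outcomes $y_i\sim p_{j(i)}$ and run the mechanism to obtain $\omega$.

Put $\sigma_i=(\mathbf 1\{i\in G\}-r)/\sqrt{r(1-r)}$. Let $P_0$ be the law under which each unit joins $G$ independently with probability $r$. Given $(g,\mathbf y,\omega)$, draw $G$ with $P_0$-density
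$$\mathsf L(\gamma)=\prod_i\big(1+\sigma_i\gamma_i/\sqrt n\big),\qquad\gamma_i=g(y_i).$$
This is a probability density for large $n$. By Hoeffding's inequality, $(\mathbf y,G)\notin\mathcal N_n$ has probability $e^{-\Omega(n^{1/3})}$. That event contributes $o(1)$ to the mean of any polynomially bounded variable.

**Step 2: pinning.** Let $i_1,i_2,\dots$ be uniform indices, independent of one another and of everything else. Let $\omega_\ell$ consist of $\omega$ and $(i_s,y_{i_s})_{s\le\ell}$. Consider the average conditional entropy $\Phi_\ell=n^{-1}\sum_iH(y_i,S\mid\omega_\ell)$. Since $S$ takes at most $(n+1)^{JK}$ values, $0\le\Phi_\ell=O(\log n)$. Moreover,
$$\Phi_\ell-\Phi_{\ell+1}=n^{-2}\sum_{i,k}I(y_k\,;\,y_i,S\mid\omega_\ell).$$
For some deterministic $\ell\le\sqrt n$, this difference is $O(n^{-1/2}\log n)$. Fix that $\ell$, let $\mathcal F$ be the $\sigma$-field generated by $\omega_\ell$, and put $\pi_i=\mathrm{Law}(y_i\mid\mathcal F)$.

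By Pinsker's inequality, $\mathrm{Law}(y_k,y_i,S\mid\mathcal F)$ and $\pi_k\otimes\mathrm{Law}(y_i,S\mid\mathcal F)$ have mean $\ell_1$-distance $o(1)$, averaged over $i,k$. Marginalizing gives (6) below, and the triangle inequality then gives (7):
$$n^{-1}\sum_i\mathbb E\big\|\mathrm{Law}(y_i,S\mid\mathcal F)-\pi_i\otimes\mathrm{Law}(S\mid\mathcal F)\big\|_1\to0, \tag{6}$$
$$n^{-2}\sum_{i,k}\mathbb E\big\|\mathrm{Law}(y_i,y_k\mid\mathcal F,S)-\pi_i\otimes\pi_k\big\|_1\to0. \tag{7}$$

Write $\pi_ig=\sum_y\pi_i(y)g_{j(i)}(y)$. Define an $\mathcal F$-measurable positive semidefinite operator $\mathcal I$ on $\mathcal H$, and a vector $u\in\mathcal H$, by
$$\langle g',\mathcal Ig''\rangle=\frac1n\sum_i(\pi_ig')(\pi_ig''),\qquad u=(\mathcal I+\kappa)^{-1}f.$$
Then $\|u\|\le\|f\|/\kappa$ and $\langle f,u\rangle=\langle u,\mathcal Iu\rangle+\kappa\|u\|^2$.

**Step 3: the segment estimator yields an estimator of $\theta=\langle f,g\rangle$.** Let $\Theta=\sum_j\Theta_j$, where $\Theta_j=n^{-1/2}\sum_{i\in j}\sigma_if(y_i)$. Given $g$, the pairs $(y_i,\sigma_i)$ are independent. Hence $\mathbb E[\Theta\mid g]=\theta$, $\mathbb E(\Theta-\theta)^2=\|f\|^2+o(1)$ and $\mathbb E\Theta_j^2=O(1)$.

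Put
$$Z=\sum_j\lambda_j\Big(\mu_j+\frac{r(S_j-m_j\mu_j)}{|G\cap j|}\Big),\qquad\hat\theta=\sqrt{\frac{nr}{1-r}}\,(\hat\tau_G-Z),$$
with $\hat\theta=0$ if $G$ misses a cell. This is a polynomially bounded function of $(\omega,S,G)$. Substituting $\mathbf 1\{i\in G\}=r+\sqrt{r(1-r)}\,\sigma_i$ shows that, on $\mathcal N_n$,
$$\sqrt{\frac{nr}{1-r}}\,(\hat\tau_G^0-Z)=\sum_j\frac{nr\lambda_j}{\beta_j|G\cap j|}\,\Theta_j=\sum_j\big(1+O(n^{-1/3})\big)\Theta_j .$$
Therefore $\Xi=\hat\theta-\Theta$ satisfies $\mathbb E\Xi^2\le U_\infty+o(1)$.

The variable $\Xi$ is a function of $(\mathbf y,\omega,G)$ alone. Integration by parts in $g$ gives
$$\mathbb E\big[\Xi\,(\partial_f\log\mathsf L+\partial_f\log\varpi)\big]=0.$$
Also,
$$\partial_f\log\mathsf L=\Theta-\frac1n\sum_i\sigma_i^2f(y_i)g(y_i)+O(n^{-1/2}),$$
which differs from $\Theta-\theta$ by $o(1)$ in $L^2$. By Cauchy–Schwarz, $|\mathbb E[\Xi(\Theta-\theta)]|\le\|f\|\sqrt{\kappa U_\infty}+o(1)$. Consequently,
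$$\mathbb E(\hat\theta-\theta)^2\le R_\kappa+o(1),\qquad R_\kappa:=U_\infty+\|f\|^2+2\|f\|\sqrt{\kappa U_\infty}.$$
Clip $\hat\theta$ to the range of $\theta$. The bound still holds, and the loss is now bounded uniformly in $n$.

**Step 4: a lower bound for estimating $\theta$.** Condition on $(g,\mathcal F,S)$. The $P_0$-density of $G$ is the average of $\mathsf L(\gamma)$ over the conditional law of $\mathbf y$. We compare it with $\mathsf L(\bar\gamma)$, where $\bar\gamma_i=\pi_ig$.

For vectors with bounded entries,
$$\mathbb E_{P_0}\mathsf L(\gamma)\mathsf L(\gamma')=\prod_i(1+\gamma_i\gamma_i'/n)=e^{\gamma\cdot\gamma'/n}+O(1/n).$$
Let $\gamma'$ be a conditionally independent copy of $\gamma$. The squared $L^2(P_0)$-distance between the two densities is the conditional mean of
$$e^{\gamma\cdot\gamma'/n}-2e^{\gamma\cdot\bar\gamma/n}+e^{\bar\gamma\cdot\bar\gamma/n}+O(1/n).$$

Put $\zeta=\gamma-\bar\gamma$ and $\zeta'=\gamma'-\bar\gamma$, and let $C_{ik}$ be the conditional mean of $\zeta_i\zeta_k$. These numbers are bounded, and (7) gives $n^{-2}\sum_{i,k}\mathbb E|C_{ik}|\to0$. Hence
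$$\mathbb E(\zeta\cdot\zeta'/n)^2=n^{-2}\sum_{i,k}\mathbb EC_{ik}^2\to0,\qquad\mathbb E(\zeta\cdot\bar\gamma/n)^2=n^{-2}\sum_{i,k}\mathbb E[C_{ik}\bar\gamma_i\bar\gamma_k]\to0.$$
The three bounded exponents thus differ by $o(1)$ in $L^2$, so the mean squared distance tends to zero. Drawing $G$ from $\mathsf L(\bar\gamma)$ instead changes the law of $(g,\omega_\ell,S,G)$ by $o(1)$ in total variation. It therefore changes the risk of the clipped $\hat\theta$ by $o(1)$.

In this modified model, condition on $(\mathcal F,S)$. Then $u$ is fixed and $g$ still has density $\varpi$. Consider the score $\partial_u\log(\varpi(g)\mathsf L(\bar\gamma))$. By integration by parts, its product with $\hat\theta-\theta$ has mean $\langle f,u\rangle$. Since the $\sigma_i$ are now independent given $g$, its second moment is
$$\big(1+O(n^{-1/2})\big)\langle u,\mathcal Iu\rangle+\kappa\|u\|^2=\big(1+O(n^{-1/2})\big)\langle f,u\rangle,$$
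with a deterministic implied constant. By Cauchy–Schwarz, the conditional risk is at least $(1-o(1))\langle f,u\rangle$. Together with Step 3, this gives
$$\limsup\ \mathbb E\big[\langle u,\mathcal Iu\rangle+\kappa\|u\|^2\big]\le R_\kappa. \tag{8}$$

**Step 5: a relaxed pair.** Define an $\mathcal F$-measurable relaxed pair by
$$\nu=\mathrm{Law}\big(\mathbb E[BS\mid\mathcal F]-BS\ \big|\ \mathcal F\big),\qquad Q_{j,y}=\sum_{i\in j}\frac{\pi_i(y)}{m_jp_j(y)}\,\delta_{x_i},\qquad x_i=\mu_j+\frac{\pi_iu}{\beta_j},$$
where $\delta_x$ is a point mass.

*Costs.* The conditional mean minimizes squared error, so $\mathbb ET\le\mathbb E|\hat A-BS|^2\le t+o(1)$. Summing over $y$ gives $\mathsf M=\langle u,\mathcal Iu\rangle$, so $\limsup\mathbb E\mathsf M\le R_\kappa$.

*The quantity $\mathsf D$.* The measure $\bar\pi_j=m_j^{-1}\sum_{i\in j}\pi_i$ is the conditional mean of the empirical distribution of cell $j$. Hence $\mathbb E|\bar\pi_j(y)-p_j(y)|\le m_j^{-1/2}$, and the mass $Q_{j,y}(\mathbb R)=\bar\pi_j(y)/p_j(y)$ tends to $1$ in $L^1$.

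Next let $h_j(y)=\beta_j\int(x-\mu_j)\,dQ_{j,y}$. For every $g'\in\mathcal H$,
$$\sum_j\alpha_j\mathbb E_{p_j}[g_j'h_j]=\frac1n\sum_i(\pi_ig')(\pi_iu)=\langle g',\mathcal Iu\rangle=\langle g',f-\kappa u\rangle.$$
Thus $h_j=f_j-\kappa u_j+\mathbb E_{p_j}h_j$. The constant $\mathbb E_{p_j}h_j=\sum_y(\bar\pi_j(y)-p_j(y))u_j(y)$ tends to $0$ in $L^1$. By (8), $\limsup\mathbb E[\kappa\|u\|]\le\sqrt{\kappa R_1}$. It follows that $\limsup\mathbb E\mathsf D\le C_0\sqrt\kappa$, with $C_0$ independent of $\kappa$.

*Leaks.* For $i\in j$, let $P_{i,y}$ be the law of $(\omega_\ell,\,BS-b_jy_i)$ given $y_i=y$. The other outcomes and the pinned indices are independent of $y_i$. Once they are fixed, this pair is a function of $\omega$ alone, unless $i$ is pinned. Label privacy therefore gives
$$\Delta_\varepsilon(P_{i,y}\|P_{i,y'})\le\delta+\ell/n.$$

With respect to $\mathrm{Law}(\omega_\ell)$ times counting measure in $s$, the density of $P_{i,y}$ is $\mathbb P(y_i=y,\,BS=s+b_jy\mid\mathcal F)/p_j(y)$. Write $\Lambda(s)=\mathbb P(BS=s\mid\mathcal F)$. Averaging over $i\in j$ and using (6), we obtain
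$$\mathbb E\sum_{i\in j}\sum_s\Big(\frac{\pi_i(y)\Lambda(s+b_jy)}{m_jp_j(y)}-e^\varepsilon\,\frac{\pi_i(y')\Lambda(s+b_jy')}{m_jp_j(y')}\Big)_+\le\delta+o(1).$$
The map $(i,s)\mapsto(x_i,\ \mathbb E[BS\mid\mathcal F]-s)$ sends the two measures in this display to the two measures in (2). So each expected leak is at most $\delta+o(1)$.

**Step 6: conclusion.** Let $\kappa\to0$ along a sequence, and choose $n$ sufficiently large for each $\kappa$. Since $R_\kappa\to U_\infty+\|f\|^2$, Lemma A.2 gives $V(t;p)\le U_\infty$. This proves (b).

For (c), note that neither the proof of (b) nor Lemma A.1 uses the rank of $B$. Apply them with $B=0$, $\hat A=0$ and $t=0$. For any $\eta>0$, we obtain $\varepsilon'<\varepsilon$ and a plan with $U\le\liminf U_n+\eta$ and $\mathbb E_\Pi\Delta_{\varepsilon'}(Q_{j,y}\|Q_{j,y'})\le\delta$.

Return to the original $B$, and give each pair independent Laplace coordinates of scale $\max_j\|b_j\|_1/(\varepsilon-\varepsilon')$. Whenever probability laws satisfy $\nu'\le e^{\varepsilon-\varepsilon'}\nu''$, we have $\Delta_\varepsilon(P\otimes\nu'\|P'\otimes\nu'')\le\Delta_{\varepsilon'}(P\|P')$. The new plan is therefore admissible and has finite $T$. ∎

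### A.5 Two scalar inequalities

Part (i) below is a Hammersley–Chapman–Robbins bound. Part (ii) is an asymmetric form of the optimality of geometric noise.

**Lemma A.3.** Let $x,x'>0$.

(i) Suppose $Q_0,Q_1$ have means $0,1$, with $Q_1\le e^xQ_0$ and $Q_0\le e^{x'}Q_1$. Then $\operatorname{Var}Q_y\ge\Psi(x,x';y)$ for $y=0,1$. Two-point laws attain both bounds at once.

(ii) Suppose a law $\nu$ on $\mathbb R$ satisfies $\nu+1\le e^x\nu$ and $\nu-1\le e^{x'}\nu$. Then $\operatorname{Var}\nu\ge\psi(x)+\psi(x')$. The bound is attained by $\Gamma-\Gamma'$, where $\Gamma,\Gamma'$ are independent geometric variables on $\{0,1,\dots\}$ with ratios $s=e^{-x}$ and $s'=e^{-x'}$.

*Proof.* (i) Under $Q_0$, the ratio $\rho=dQ_1/dQ_0$ has mean $1$ and lies in $[e^{-x'},e^x]$. Its variance is therefore at most $(e^x-1)(1-e^{-x'})$. Since $\operatorname{Cov}_{Q_0}(X,\rho)=1$, Cauchy–Schwarz gives the bound for $y=0$. The case $y=1$ is symmetric. Equality holds throughout when $\rho$ takes only its two extreme values and $X$ is affine in $\rho$.

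(ii) We may assume that the variance is finite. Conditioning on the fractional part preserves the hypotheses and cannot increase the average variance, so we may assume that $\nu$ is supported on $\mathbb Z$. Then $\nu(k)\ge s\nu(k-1)$ and $\nu(k)\ge s'\nu(k+1)$.

Let $\mu$ be the mean of $\nu$, and put $m=\mathbb E\Gamma$ and $m'=\mathbb E\Gamma'$. Then $\psi(x)=\operatorname{Var}\Gamma=m(1+m)$, and likewise $\psi(x')=m'(1+m')$. After an integer translation, $\xi=m-m'-\mu$ lies in $[-\frac12,\frac12]$. Put
$$h(k)=(k-\mu)^2-\psi(x)-\psi(x')-\xi^2,$$
so that $\mathbb Eh(\Gamma-\Gamma')=0$. For $k\ge1$,
$$e_k:=\sum_{l\ge0}s^lh(k+l)=\frac{(k+m')(k+m'+2\xi)-m'(1+m')}{1-s}\ge0.$$
Symmetrically, $e_k:=\sum_{l\ge0}s'^lh(k-l)\ge0$ for $k\le-1$. Summation by parts gives
$$\sum_k\nu(k)h(k)=\sum_{k\ge1}e_k\big(\nu(k)-s\nu(k-1)\big)+\sum_{k\le-1}e_k\big(\nu(k)-s'\nu(k+1)\big)+\nu(0)\big(h(0)+se_1+s'e_{-1}\big).$$
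The law of $\Gamma-\Gamma'$ is proportional to $s^k$ for $k\ge0$ and to $s'^{|k|}$ for $k\le0$. The last bracket is thus a multiple of $\mathbb Eh(\Gamma-\Gamma')=0$, and the whole sum is nonnegative. That law also satisfies the hypotheses and attains the bound. ∎

The functions $\psi$ and $\Psi(\cdot,\cdot\,;q)$ are convex, because $\psi(x)=\sum_{k\ge1}ke^{-kx}$ and $\Psi(x,x';0)=\sum_{k\ge1,\,l\ge0}e^{-kx-lx'}$, with a symmetric formula at $q=1$.

Suppose now that $(Q_y)_{y\in\mathcal Y}$ is unbiased and $\varepsilon$-DP, and that $Q_0,Q_1$ satisfy (i). Each $Q_y$ dominates $e^{-\varepsilon}Q_0$ and $e^{-\varepsilon}Q_1$. By convexity and symmetry,
$$\operatorname{Var}Q_y\ge e^{-\varepsilon}\Psi(x,x';\tfrac12)\ge e^{-\varepsilon}\psi\big(\tfrac{x+x'}2\big)\qquad\text{for all }y\in\mathcal Y. \tag{9}$$

### A.6 Proof of Proposition 4.1

(a) For a pair in an admissible plan, let $x_j=D_\infty(Q_{j,1}\|Q_{j,0})$ and $x_j'=D_\infty(Q_{j,0}\|Q_{j,1})$. Both lie in $(0,\varepsilon)$. By (5), the law of $W_j/\beta_j$ satisfies Lemma A.3(ii) with parameters $\varepsilon-x_j$ and $\varepsilon-x_j'$. The lemma bounds the two costs below by the stated expressions. By convexity, the same bounds hold for the plan at its averaged parameters. The extremal laws of the lemma, with independent centered noise coordinates, attain them.

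(b) For a pair, put $x=\varepsilon-D_\infty(\nu+2\|\nu)$ and $x'=\varepsilon-D_\infty(\nu-2\|\nu)$. By (5), treated cells satisfy Lemma A.3(i) with $(x,x')$, and control cells satisfy it with $(x',x)$. We have $\Psi(x',x;q)=\Psi(x,x';1-q)$, and $\Psi$ is affine in $q$. The $\alpha$-average of $\mu_j$ over treated cells and $1-\mu_j$ over control cells is $(1+\tau_p)/2$. The argument ends as in (a).

For split plans the same proof applies with $x=x'$. When $t>t_{\min}$, the restricted problem is feasible by convexity. Its minimum is attained, since the objective diverges as $x\to0$ and the constraint diverges as $x\to\varepsilon$. On the diagonal,
$$\partial_x\Psi-\partial_{x'}\Psi=(2q-1)\psi(x).$$
If $q\ne\frac12$, moving to $(x+\eta,x-\eta)$ with the appropriate sign lowers the objective by order $|\eta|$ and raises the constraint by $O(\eta^2)$. Lowering both variables by $O(\eta^2)$ restores feasibility. This proves strictness. ∎

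For (4), the constraint $\psi(\varepsilon-x)+\psi(\varepsilon-x')\le e^{-\varepsilon/2}$ implies $e^x+e^{x'}\le e^{\varepsilon/2}$. By Cauchy–Schwarz,
$$\Psi\ge(1-q)e^{-x}+qe^{-x'}\ge\big(\sqrt q+\sqrt{1-q}\big)^2e^{-\varepsilon/2}.$$
Taking $e^x:e^{x'}=\sqrt{1-q}:\sqrt q$ with the constraint tight gives equality asymptotically. Taking $x=x'$ gives $(2+o(1))e^{-\varepsilon/2}$.

### A.7 Proof of Proposition 4.2

The upper bound uses the explicit pair of Section A.2 and the identity $\sum_j\alpha_j\beta_j^2=4$.

For the lower bound, let $\chi$ be the average of $D_\infty(\nu+2\|\nu)$ and $D_\infty(\nu-2\|\nu)$ for a given pair. Lemma A.3(ii) and convexity give $\int w^2d\nu\ge8\psi(\chi)$. By (5) and (9), $v_j(y)\ge e^{-\varepsilon}\psi(\varepsilon-\chi)$. If $T(\Pi)\le8\psi(\varepsilon_2)$, Jensen's inequality forces $\mathbb E_\Pi\chi\ge\varepsilon_2$. A second application gives
$$U\ge4e^{-\varepsilon}\psi(\varepsilon-\mathbb E_\Pi\chi)\ge4e^{-\varepsilon}\psi(\varepsilon_1).\qquad∎$$

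### A.8 Proof of Proposition 4.3

Put $N=L^4$, $h=L^{-5}$ and $\mathcal Y_0=\mathcal Y\setminus\{1\}\subset[0,1/L)$.

**Upper bound.** Let $W/2$ be the sum of $\Gamma-\Gamma'$, with both ratios equal to $L^{-2}$, and an independent $\mathrm{Laplace}(1/L)$ variable. For $L\ge3$,
$$\mathbb EW^2=8\psi(2\log L)+8L^{-2}<t.$$
The second term of (5) is at most $1$ for two outcomes in $\mathcal Y_0$. It is at most $2\log L+1$ between $\mathcal Y_0$ and $1$.

Let $\rho=1-L^{-10}-L^{-12}$. Draw a symbol $o\in\mathcal Y$ from
$$\rho\,\delta_y+L^{-14}\sum_{o\in\mathcal Y_0}\delta_o+L^{-12}\delta_1\quad\text{if }y\in\mathcal Y_0,\qquad L^{-12}\sum_{o\in\mathcal Y_0}\delta_o+(1-L^{-8})\delta_1\quad\text{if }y=1.$$
The likelihood ratios are at most $L^{14}$ within $\mathcal Y_0$, and at most $L^{12}$ between $\mathcal Y_0$ and $1$. Thus (5) holds.

Let $\bar y$ be the average of $\mathcal Y_0$. Report $X(o)=\bar y+(o-\bar y)/\rho+c_0$ for $o\in\mathcal Y_0$, and $X(1)=\bar y+c_1$, where
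$$(1-L^{-12})c_0+L^{-12}c_1=0,\qquad L^{-8}c_0+(1-L^{-8})c_1=1-\bar y.$$
These equations make the report unbiased, and their solution is bounded. Using $v_j(y)\le\mathbb E(X(o)-X(y))^2$, we get
$$v_j(y)=O(L^{-10}\cdot L^{-2}+L^{-12})\ \text{ for }y\in\mathcal Y_0,\qquad v_j(1)=O(L^{-8}).$$
Since $p_j(1)<L^{-4}$, it follows that $U=O(L^{-12})$.

**Lower bound.** In a split plan with $T\le t$, the pairs with $\int w^2d\nu\le2t$ have total probability at least $\frac12$. Fix such a pair and a cell $j$. Lemma A.3(ii) gives $2t\ge8\psi(\varepsilon-\varepsilon_j)\ge8e^{\varepsilon_j-\varepsilon}$, so $e^{\varepsilon_j}\le5eL^{12}$.

If the average of $v_j$ over $\mathcal Y_0$ exceeds $h^2/16$, it is already $\Omega(L^{-10})$. Otherwise at least $N/2$ points $y\in\mathcal Y_0$ have $v_j(y)\le h^2/8$. By Chebyshev's inequality, each such $Q_{j,y}$ gives mass at least $\frac12$ to the interval $(y-h/2,\,y+h/2)$.

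Every $Q_{j,y'}$ then gives mass at least $e^{-\varepsilon_j}/2$ to each of these disjoint intervals. At least $N/4-1$ of them lie at distance at least $(N/8-\frac12)h$ from $y'$. Hence
$$v_j(y')=\Omega\big(N\cdot L^{-12}\cdot N^2h^2\big)=\Omega(L^{-10})\quad\text{for every }y'.$$
In either case, averaging over cells and pairs gives $U=\Omega(L^{-10})$. Finally, $K=L^4+1$, so the ratio is $\Omega(L^2)=\Omega(\sqrt K)$. ∎
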